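# Computational Limits of Spatial-sign based High Dimensional White Noise Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial-sign tests of white noise keep the directions of the observations and discard their lengths. We study what this costs against dense moving average alternatives whose innovations are an arbitrary scale mixture of normals. We find the detection boundary of the class of all sign tests, up to logarithmic factors. For multivariate $t$ innovations with infinite variance, the test of Zhao, Chen and Wang (2023) can miss this boundary by a power of the sample size. The missed alternatives can be detected by an exhaustive search over the signs, or in polynomial time if the lengths are kept. Under the partite planted clique conjecture, no polynomial-time test detects them all from the signs alone.

*Keywords:* High-dimensional data, Planted clique, Spatial-sign, White noise test

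## 1 Introduction

We consider testing a $p$-dimensional time series for serial dependence when $p$ is comparable to its length $n$. Classical portmanteau tests are calibrated for fixed $p$, and two families of tests have been developed to replace them.

Max-type tests, such as that of Chang, Yao and Zhou (2017), look for a few large autocorrelations. Feng, Liu and Ma (2022) and Chen, Song and Feng (2022) give rate optimality results for tests of this kind against sparse alternatives. Sum-type tests accumulate many small autocorrelations; see Li et al. (2019), Feng, Liu and Ma (2022) and Chang et al. (2026).

For heavy-tailed data it is natural to replace each observation by its spatial sign. Paindaveine and Verdebout (2016) derived the high dimensional null law of the resulting sum-type statistic under sphericity. Zhao, Chen and Wang (2023) allowed a general scatter matrix and computed the power of their test, called SS, against a first order moving average. Their formula involves $E(r)E(r^{-1})$, where $r$ is the length of an innovation, so heavy tails increase the power. This suggests a question that, to our knowledge, has not been asked. How much of the information created by heavy tails is present in the signs, and how much of it can be extracted? In the location problem, restoring the lengths improves the efficiency by a constant factor (Feng, Liu and Ma, 2021; Feng, 2026).

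For serial dependence the answer is of a different kind. After a very large shock, the next direction is almost a function of that shock. Any two such times give a positive expected contribution to the SS statistic, so these times form a hidden clique. The lengths show where the clique is, and a sign test has to search for it.

Take Cauchy innovations, and let $\tau$ be the squared size of the moving average coefficient. Up to logarithmic factors, we prove the following over a class of dense alternatives.

- The SS test requires $\tau\gg n^{-1}$.
- The best sign test requires $\tau\gg n^{-2}$, and a polynomial-time test that uses the lengths attains this rate.
- A polynomial-time sign test that improves on $n^{-1}$ by a power of $n$ would refute the partite planted clique conjecture.

The theorems cover every scale mixture of normals and need no moment condition. Only the last of the three statements rests on a conjecture.

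The contrast between sum and scan statistics is familiar from submatrix detection (Butucea and Ingster, 2013). Statistical lower bounds from planted clique were developed by Berthet and Rigollet (2013) and Ma and Wu (2015). We borrow several devices from that literature: converting bits to Gaussians and cloning (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018), planting the diagonal (Brennan, Bresler and Huleihel, 2019), and applying contractions to a partite instance (Brennan and Bresler, 2020). For reductions between mean and covariance models, see Brennan and Bresler (2019) and Bresler and Harbuzova (2025). In our problem the parameter is not sparse. The hidden structure comes from the innovations, and the reduction must reproduce a prescribed heavy-tailed, serially dependent law.

Section 2 gives the tests and the theorems. Section 3 compares the boundaries for particular distributions. The proofs are in Section 4.

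## 2 Test Procedure

We observe $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^p$ from the stationary model
$$
\varepsilon_t=A_0\sigma_tg_t+A_1\sigma_{t-1}g_{t-1},\tag{2.1}
$$
where $A_0,A_1$ are $p\times q$ matrices and $q\ge p$ is arbitrary. This is the model of Zhao, Chen and Wang (2023) with $r_t=\sigma_t\|g_t\|$. Allowing rectangular matrices amounts to allowing zero rows in theirs.

Put $\Sigma_i=A_i^\top A_i$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $\Lambda\ge5$, and let $\tau\in(0,1/2]$ and $\rho\in(0,1]$ depend on $n$. Our conditions are as follows.

- **(C1)** *(Innovations)* The variables $g_t\sim\mathcal N(0,I_q)$ and $\sigma_t\sim F$ are all independent. Here $F$ is any distribution on $(0,\infty)$, and it may depend on $n$.
- **(C2)** *(Scatter)* $p/n\to\gamma\in(0,\infty)$, $\operatorname{tr}\Sigma_0=p$ and $\|A_0\|^2\le\Lambda$.
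- **(C3)** *(Dense alternative)* $\tau p/2\le\operatorname{tr}\Sigma_1\le2\tau p$, $\ \|A_1\|^2\le\Lambda\operatorname{tr}(\Sigma_1)/p$ and $\operatorname{tr}(\Sigma_0\Sigma_1)\ge\rho\operatorname{tr}\Sigma_1$.

Thus $\tau$ is the relative size of the lagged term, and $\rho$ bounds from below the overlap between the two loading matrices. If $A_0=I_p$, the overlap is one. We assume (C1) and (C2) throughout and test
$$
H_0:A_1=0\qquad\text{against}\qquad H_1:\text{(C3) holds}.
$$
A sequence of tests $\phi_n$ is *consistent* if $\inf_{H_1}E\phi_n\to1$. It is *powerless* if $\inf_{H_1}E\phi_n\le\sup_{H_0}E\phi_n+o(1)$.

Let $U_t=\varepsilon_t/\|\varepsilon_t\|$. A *sign test* is any test, possibly randomized, that uses the data only through $U_1,\dots,U_n$. It may depend on $F$, $\tau$ and $\rho$. Define
$$
W_{st}=p\,U_{s-1}^\top U_{t-1}\,U_s^\top U_t .
$$
The SS test at lag one rejects when $T_S/\hat\sigma_S$ exceeds the upper normal quantile $z_\alpha$, where
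$$
T_S=\frac1{(n-1)p}\sum_{2\le s<t\le n}W_{st},\qquad
\hat\sigma_S=\frac{\sqrt2}{n(n-1)}\sum_{1\le s<t\le n}(U_s^\top U_t)^2 .
$$
It has asymptotic size $\alpha$ (Zhao, Chen and Wang, 2023).

The boundaries depend on $F$ through two moments of a bounded variable. Put
$$
a_t=\frac{\sqrt\tau\,\sigma_{t-1}}{(\sigma_t^2+\tau\sigma_{t-1}^2)^{1/2}},\qquad m_j=E(a_t^j),\qquad
\Delta_1=n\rho\,m_1^2,\qquad\Delta_2=n\rho^2m_4 .
$$
Roughly, $a_t^2$ is the share of $\|\varepsilon_t\|^2$ due to the previous shock. We begin with the boundary of the SS test.

**Theorem 1.** *(i) If $\Delta_1\to\infty$, the SS test is consistent. (ii) If $\Delta_1\to0$, its power tends to $\alpha$ along some sequence in $H_1$.*

Suppose that $F$ is fixed, $E(\sigma_t)E(\sigma_t^{-1})<\infty$ and $\tau\to0$. Then $m_1\sim\sqrt\tau E(\sigma_t)E(\sigma_t^{-1})$, and $\Delta_1$ has the order of the noncentrality found by Zhao, Chen and Wang (2023) at overlap $\rho$.

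When a few of the $a_t$ are much larger than the others, summing all the $W_{st}$ dilutes the signal. Let $n_0=\lfloor n/6\rfloor$, $\mathcal I=\{3,6,\dots,3n_0\}$ and $\mathcal I'=\{3n_0+3,3n_0+6,\dots,6n_0\}$. For $S\subset\mathcal I$ and $S'\subset\mathcal I'$, write $W(S,S')=\sum_{s\in S,t\in S'}W_{st}$. Let $S_k\subset\mathcal I$ and $S_k'\subset\mathcal I'$ consist of the $k$ times with the largest ratios $\|\varepsilon_{t-1}\|/\|\varepsilon_t\|$. We consider
$$
T_{\rm scan}=\max_{1\le k\le n_0}\ \max_{|S|=|S'|=k}\frac{W(S,S')}{k^{3/2}},\qquad
T_{\rm sort}=\max_{1\le k\le n_0}\frac{W(S_k,S_k')}{k^{3/2}} .
$$
The SCAN and SORT tests reject when the respective statistic exceeds $\log^2n$. Neither uses $F$, $\tau$ or $\rho$. SCAN is a sign test that examines exponentially many sets. SORT uses the lengths and takes $O(n^2p)$ operations.

**Theorem 2.** *The sizes of the SCAN and SORT tests tend to zero. If $\Delta_2/\log^5n\to\infty$, both tests are consistent.*

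Rejecting when either SS or SCAN rejects gives a sign test of asymptotic size $\alpha$. The next theorem shows that it is optimal among sign tests up to logarithmic factors.

**Theorem 3.** *Let $\rho\le1/3$. If $\Delta_1\log^2n\to0$ and $\Delta_2\log^4n\to0$, then every sign test is powerless.*

We now restrict the running time. Consider a graph whose vertices are divided into $k$ known parts of size $N$. Under the null law, edges are present independently with probability $1/2$. Under the planted law, one vertex is also chosen uniformly from each part, and the chosen vertices are joined into a clique. We use the partite planted clique conjecture of Brennan and Bresler (2020) in the following form.

- **(C4)** *(Hardness)* Fix $\eta>0$, and let $k\to\infty$ with $N=\lceil k^{1+\eta}\rceil$. For every sequence of randomized polynomial-time algorithms, the acceptance probabilities under the two laws differ by $o(1)$.

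As usual for such reductions, we ignore rounding, so algorithms may use real arithmetic and draw uniform and Gaussian variables.

**Theorem 4.** *Assume (C4), and suppose that the quantile function of $F$ can be evaluated in polynomial time. If $\rho\log^5n\to0$ and $\Delta_1\le n^{-\delta}$ for some fixed $\delta>0$, then every polynomial-time sign test is powerless, however large $\Delta_2$ is.*

In this sense the SS test has the best exponent among polynomial-time sign tests, whatever the mixing distribution.

The least favorable alternatives in Theorems 3 and 4 have $q=2p$, and Theorem 4 needs the overlap to be logarithmically small. We do not prove these two lower bounds for the submodel $A_0=I_p$. Theorems 1 and 2 do hold in that submodel, with $\rho=1$.

## 3 Comparisons

We evaluate the boundaries analytically in two cases.

**(1) Moderate tails.** Let $F$ be fixed with $E(\sigma_t^2)E(\sigma_t^{-2})<\infty$. Then $m_4\le m_2=O(\tau)=O(m_1^2)$, so $\Delta_2=O(\Delta_1)$. For $\rho\le1/3$, Theorems 1 and 3 show that SS is optimal among all sign tests, up to a factor $\log^4n$ in $\Delta_1$. This case includes the normal, $t_3$ and normal mixture distributions simulated by Zhao, Chen and Wang (2023).

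**(2) Multivariate $t$ with $\nu>0$ degrees of freedom.** Here $\sigma_{t-1}^2/\sigma_t^2$ has the $F_{\nu,\nu}$ distribution, so $P(\sigma_{t-1}/\sigma_t>y)\asymp y^{-\nu}$ for $y\ge1$. Since $a_t\asymp\min(1,\sqrt\tau\sigma_{t-1}/\sigma_t)$, we obtain $m_j\asymp\tau^{\min(j,\nu)/2}$, with an extra factor $\log(1/\tau)$ if $j=\nu$. Substituting into Theorems 1–4 gives the following.

**Corollary.** *Let $\tau=n^{-\theta}$ and $\rho=n^{-\beta+o(1)}$, where $\theta>0$, $0\le\beta<1$ and $\rho\log^5n\to0$. Put*
$$
\theta_1=\frac{1-\beta}{\min(\nu,1)},\qquad\theta_2=\max\Big\{\theta_1,\frac{2-4\beta}{\nu}\Big\}.
$$

*(a) If $\theta<\theta_1$, the SS test is consistent.*

*(b) If $\theta_1<\theta<\theta_2$, the SCAN and SORT tests are consistent and SS is powerless. Under (C4), every polynomial-time sign test is powerless.*

*(c) If $\theta>\theta_2$, every sign test is powerless.*

For small $\beta$, region (b) is nonempty exactly when $\nu<2$. Table 1 gives the values for $\beta=0$, for example $\rho=\log^{-6}n$.

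*Table 1. Smallest detectable $\tau$, up to factors $n^{o(1)}$.*

| $\nu$ | SS | Polynomial-time sign tests, under (C4) | All sign tests | SS combined with SORT |
|---|---|---|---|---|
| $1/2$ | $n^{-2}$ | $n^{-2}$ | $n^{-4}$ | $n^{-4}$ |
| $1$ | $n^{-1}$ | $n^{-1}$ | $n^{-2}$ | $n^{-2}$ |
| $3/2$ | $n^{-1}$ | $n^{-1}$ | $n^{-4/3}$ | $n^{-4/3}$ |
| $\ge2$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

## 4 Appendix

Constants $C$ depend only on $\gamma$, $\Lambda$ and, in Section 4.4, $\delta$. We write $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. "With high probability" means with probability tending to one. We use three standard Gaussian facts; see Vershynin (2018).

- **(G1)** Let $X$ be centered Gaussian, with covariance of trace $p$ and norm at most $\Lambda$. For large $p$, $P(|\|X\|/\sqrt p-1|>1/4)\le2e^{-p/C}$, and $\sqrt p/\|X\|-1=O(p^{-1/2})$ in every fixed $L^r$. The negative moments are controlled because at least $p/(2\Lambda)$ eigenvalues are at least $1/2$.
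- **(G2)** Let $X,X'$ be centered and jointly Gaussian, with covariance norms at most $u^2$ and $u'^2$. Then $X^\top MX'-E(X^\top MX')$ has sub-exponential norm at most $Cuu'\|M\|_F$.
- **(G3)** A matrix with $O(n)$ rows and $O(n)$ independent centered Gaussian columns of bounded covariance has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$.

Put
$$
l_t=(\sigma_t^2+\tau\sigma_{t-1}^2)^{1/2},\quad b_t=\sigma_t/l_t,\quad c_t=a_tb_{t-1},\quad e_t=a_ta_{t-1},\quad X_t=\varepsilon_t/l_t .
$$
Then $a_t^2+b_t^2=1$, $c_t^2+e_t^2=a_t^2$ and $U_t=X_t/\|X_t\|$. We write $\sigma$ for the whole sequence of scales.

### 4.1 Proof of Theorem 1

Here and in Section 4.2 we work along an arbitrary sequence in $H_1$. Replace $\tau$ by $\operatorname{tr}(\Sigma_1)/p\le1$, which changes $m_j$ by a factor of at most $2^{j/2}$. Replace $\rho$ by $\operatorname{tr}(\Sigma_0\Sigma_1)/\operatorname{tr}\Sigma_1\in[\rho,\Lambda]$.

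Let $R=\tau^{-1/2}A_1A_0^\top$, so that $\|R\|_F^2=\rho p$. Given $\sigma$, the sequence $X_t$ is Gaussian and 1-dependent, each $X_t$ satisfies (G1), and
$$
E(X_tX_{t-1}^\top\mid\sigma)=c_tR .
$$
Let $\kappa_t=p/(\|X_t\|\|X_{t-1}\|)$ and $Y_t=pU_tU_{t-1}^\top=\kappa_tX_tX_{t-1}^\top$. The sequence $Y_t$ is stationary and 2-dependent, and $W_{st}=\langle Y_s,Y_t\rangle/p$.

**Lemma 1.** *Let $\mu=Ec_t$ and $\Gamma=EY_t$. Then $m_1/2\le\mu\le m_1$ and, for every fixed matrix $M$,*
$$
\|\Gamma-\mu R\|_F\le Cp^{-1/2}\mu\|R\|_F,\qquad
E\langle M,Y_t\rangle^2\le C\big(\|M\|_F^2+\langle M,R\rangle^2\big).
$$

*Proof.* Given $\sigma_{t-1}$, the variables $a_t$ and $b_{t-1}$ are independent, and both increase with $\sigma_{t-1}$. Chebyshev's association inequality gives $\mu\ge m_1Eb_t$. Moreover $Eb_t\ge E\{\sigma_t^2/(\sigma_t^2+\sigma_{t-1}^2)\}=1/2$. The bound $\mu\le m_1$ is immediate.

The Jacobian of $x/\|x\|$ is $(I-xx^\top/\|x\|^2)/\|x\|$. Gaussian interpolation (Price, 1958) therefore gives
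$$
E(Y_t\mid\sigma)=c_t\int_0^1E_u\big\{\kappa_t(I-U_tU_t^\top)R(I-U_{t-1}U_{t-1}^\top)\big\}\,du .
$$
Under $E_u$, the pair $(X_t,X_{t-1})$ has the same conditional marginals and has cross-covariance $uc_tR$. The singularity at zero is handled by using $x/(\|x\|^2+h)^{1/2}$ and letting $h\downarrow0$.

The matrix in braces differs from $R$, in Frobenius norm, by at most
$$
|\kappa_t-1|\|R\|_F+\|R^\top U_t\|+\|RU_{t-1}\| .
$$
By (G1), this has expectation at most $Cp^{-1/2}\|R\|_F$, which proves the bound on $\Gamma$. The last bound follows from (G1), (G2) and
$$
\langle M,Y_t\rangle=\kappa_t\{c_t\langle M,R\rangle+\langle M,X_tX_{t-1}^\top-c_tR\rangle\}.\qquad\Box
$$

Let $\xi_t$ be stationary and 2-dependent, and let $h$ be a kernel centered in each argument. Then
$$
E\Big\{\sum_{t-s\ge3}h(\xi_s,\xi_t)\Big\}^2\le Cn^2E\,h^2(\xi_2,\xi_5).\tag{4.1}
$$
To see this, split the sum according to the residues of $s$ and $t$ modulo 3. The terms within each of the nine classes are orthogonal.

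*Part (i).* Put $\bar Y_t=Y_t-\Gamma$ and write $\sum_{s<t}W_{st}=D_0+D_1+D_2+D_3$. Here $D_0$ collects the terms with $t-s\le2$, and
$$
D_1=\sum_{t-s\ge3}\frac{\|\Gamma\|_F^2}{p},\qquad
D_2=\sum_{t-s\ge3}\frac{\langle\Gamma,\bar Y_s+\bar Y_t\rangle}{p},\qquad
D_3=\sum_{t-s\ge3}\frac{\langle\bar Y_s,\bar Y_t\rangle}{p}.
$$
Lemma 1, (4.1) and $\|Y_t\|_F=p$ give
$$
\begin{aligned}
D_1&\asymp n^2\mu^2\rho\asymp n\Delta_1,\\
ED_2^2&\le Cn^3p^{-2}(\mu^2\rho p+\mu^2\rho^2p^2)\le Cn^2\Delta_1,\\
ED_3^2&\le Cn^2p^{-2}\big(p^2+E\langle Y_t,R\rangle^2\big)\le Cn^2 .
\end{aligned}\tag{4.2}
$$

For $D_0$, (G1) and (G2) give $E|W_{s,s+2}|\le C$. They also give
$$
\sqrt p\,U_t^\top U_{t-1}=\kappa_t\big(c_tp^{-1/2}\operatorname{tr}R+\eta_t\big),
$$
where $\eta_t$ is bounded in every $L^r$ given $\sigma$, and $p^{-1/2}|\operatorname{tr}R|\le\sqrt{\rho p}$. The variable $W_{s,s+1}$ is the product of two such expressions, and the term containing $(\operatorname{tr}R)^2$ is nonnegative. Its negative part therefore has expectation at most $C(1+m_1\sqrt{\rho p})\le C(1+\sqrt{\Delta_1})$.

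If $\Delta_1\to\infty$, it follows that $\sum_{s<t}W_{st}\ge n\Delta_1/C$ with high probability. Also $E\hat\sigma_S\le C/p$, because $E(U_s^\top U_t)^2\le C/p$ for $|s-t|\ge2$ and the other $n-1$ terms are at most one. Hence $T_S/\hat\sigma_S\to\infty$ in probability.

*Part (ii).* Let $O$ be the $p\times p$ cyclic shift, which is orthogonal with trace zero. Take
$$
A_0=(I_p,0),\qquad A_1=\sqrt\tau\,(\sqrt\rho\,O,\sqrt{1-\rho}\,I_p).
$$
This pair lies in $H_1$, and the replacements above leave $\tau$ and $\rho$ unchanged. Write $g_t=(g_t^1,g_t^2)$, take new independent vectors $g_t'\sim\mathcal N(0,I_p)$, and put
$$
X_t^0=b_tg_t^1+a_t\sqrt{1-\rho}\,g_{t-1}^2+a_t\sqrt\rho\,g_t' .
$$
The $X_t^0$ are i.i.d. standard normal, and $X_t-X_t^0=\sqrt\rho\,a_t(Og_{t-1}^1-g_t')$. The factor $\sqrt\rho\,a_t$ lies in $[0,1]$ and has mean $(\Delta_1/n)^{1/2}\to0$.

Mark quantities computed from $X^0$ with a superscript $0$. For $s\ne t$, both $X_s^\top X_t$ and $X_s^{0\top}X_t^0$ have conditional mean zero, since $\operatorname{tr}O=0$. By (G1) and (G2), the variables $\sqrt pU_s^\top U_t$ and $\sqrt pU_s^{0\top}U_t^0$ are bounded in $L^4$. Their difference tends to zero in $L^4$, uniformly in $s\ne t$. Thus
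$$
\sup_{s<t}E(W_{st}-W_{st}^0)^2\to0,\qquad p(\hat\sigma_S-\hat\sigma_S^0)=o_p(1).
$$

This gives $D_0-D_0^0=o_p(n)$. Applying (4.1) to $\xi_t=(Y_t,Y_t^0)$ and the doubly centered version of $W_{st}-W_{st}^0$ gives $D_3-D_3^0=o_p(n)$. Finally, $D_1^0=D_2^0=0$, and $D_1+D_2=o_p(n)$ by (4.2). Therefore $p(T_S-T_S^0)=o_p(1)$.

For independent uniform signs, $\sqrt2\,pT_S^0\to\mathcal N(0,1)$ in distribution (Paindaveine and Verdebout, 2016, Theorem 2.3). Also $\sqrt2\,p\hat\sigma_S^0\to1$ in probability, because the $(U_s^{0\top}U_t^0)^2$ are pairwise independent with mean $1/p$ and variance $O(p^{-2})$. So the power tends to $\alpha$. $\Box$

### 4.2 Proof of Theorem 2

*Step 1: a uniform bound.* Condition on $\sigma$. This step also covers $H_0$, with $\tau=0$, $c_t=0$ and $R=0$. Put
$$
c(S)=\sum_{s\in S}c_s,\qquad M_S=\sum_{s\in S}X_sX_{s-1}^\top,\qquad\bar M_S=M_S-c(S)R .
$$
Then
$$
\langle M_S,M_{S'}\rangle-\rho p\,c(S)c(S')=\langle M_S,\bar M_{S'}\rangle+\langle\bar M_S,c(S')R\rangle.\tag{4.3}
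$$

The pairs $(X_t,X_{t-1})$, $t\in\mathcal I\cup\mathcal I'$, are independent. By (G3), the matrices $(X_s)_{s\in\mathcal I}$ and $(X_{s-1})_{s\in\mathcal I}$ have norm at most $C\sqrt p$ with high probability. On this event, whenever $|S|,|S'|\le k\le n_0$,
$$
\|M_S\|_F\le Cp\sqrt k,\qquad\|c(S')R\|_F\le k\sqrt{\Lambda p}\le Cp\sqrt k .
$$
For a fixed $M$ and $u\ge k$, (G2) and Bernstein's inequality give
$$
P\big(|\langle M,\bar M_{S'}\rangle|>Cu\|M\|_F\big)\le2e^{-u},
$$
and the same holds for $\bar M_S$.

Apply this to both terms on the right of (4.3), conditioning on the pairs indexed by $\mathcal I$ for the first term. Take $u=3k\log n$, and sum over the at most $n^{2k}$ pairs of sets and over $k$. With high probability, (4.3) is then at most $Cpk^{3/2}\log n$ in absolute value for all $k$ and all $|S|,|S'|\le k$.

By (G1) we may also assume that $|\|X_t\|/\sqrt p-1|\le1/4$ for all $t$, so that $\kappa_t\in[1/2,2]$. A bilinear form on $[0,2]^S\times[0,2]^{S'}$ attains its largest absolute value at vertices, and vertices correspond to subsets. Hence, for all $|S|=|S'|=k$,
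$$
\Big|W(S,S')-\rho\sum_{s\in S}\kappa_sc_s\sum_{t\in S'}\kappa_tc_t\Big|\le Ck^{3/2}\log n.\tag{4.4}
$$
Under $H_0$ this gives $T_{\rm sort}\le T_{\rm scan}\le C\log n$, so both sizes tend to zero.

*Step 2: the lengths find the signal.* Let $\pi(y)=P(a_t\ge y)$. Choose $x\in(0,1]$ with $x^4\pi(x)\ge\frac12\sup_yy^4\pi(y)$. Then
$$
m_4=\int_0^14y^3\pi(y)\,dy\le n^{-4}+8x^4\pi(x)\log n .
$$
By the hypothesis on $\Delta_2$, the number $k_0=n_0\pi(x)$ satisfies
$$
k_0\rho^2x^4/\log^4n\to\infty.\tag{4.5}
$$
In particular $k_0\to\infty$.

Call $t$ *good* if $a_t\ge x$ and $\sigma_{t-1}\ge\sigma_{t-2}$. By the association inequality, this has probability at least $\pi(x)/2$. At a good time, $c_t\ge x/2$.

The ratio $h_t=\sqrt\tau\|\varepsilon_{t-1}\|/\|\varepsilon_t\|$ is within a factor 2 of $\sqrt\tau\,l_{t-1}/l_t$. So every good time has $h_t\ge x/2$. Conversely, $h_t\ge x/2$ implies
$$
\sqrt\tau\max(\sigma_{t-1},\sigma_{t-2})/\sigma_t\ge x/6 .
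$$
The last event has probability at most $2\pi(x/7)\le4\cdot7^4\pi(x)$.

The triples $(\sigma_{t-2},\sigma_{t-1},\sigma_t)$, $t\in\mathcal I\cup\mathcal I'$, are independent. With high probability, each of $\mathcal I$ and $\mathcal I'$ therefore contains at least $k_0/4$ good times and at most $C_1k_0$ times with $h_t\ge x/2$, where $C_1$ is an absolute constant.

For $k=\min(\lceil C_1k_0\rceil,n_0)$, the sets $S_k$ and $S_k'$ then contain all the good times. By (4.4) and (4.5), for large $n$,
$$
T_{\rm scan}\ge T_{\rm sort}\ge\rho x^2\sqrt{k_0}/C-C\log n>\log^2n.\qquad\Box
$$

### 4.3 Proof of Theorem 3

From now on, $\tau$ and $\rho$ have their original meaning and $\rho\le1/3$. We first choose a prior on the alternative.

Let $d=\lfloor p/2\rfloor$, $d'=p-d$ and $q=2p$. Split $g\in\mathbb R^q$ into blocks $g^1,g^2,g^3,g^4$ of sizes $d,d',d,d'$. Let $B$ be a $d'\times d$ matrix with independent $\mathcal N(0,3\rho/d)$ entries, and define
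$$
A_0g=(g^1,g^2),\qquad A_1g=\sqrt\tau\,\big(g^3,\ Bg^1+\sqrt{1-3\rho}\,g^4\big).
$$
We have $\|B\|_F^2=3\rho d'(1+o_p(1))$ and $\|B\|^2\le12\rho+o_p(1)$. It follows that
$$
\operatorname{tr}\Sigma_1=\tau p(1+o_p(1)),\quad\|A_1\|^2\le\tau(4+o_p(1)),\quad\operatorname{tr}(\Sigma_0\Sigma_1)=\tfrac32\rho\tau p(1+o_p(1)).
$$
So (C3) holds with high probability.

Let $P_1$ be the law of the signs, averaged over $B$. Let $P_0$ be the law of $n$ independent uniform unit vectors, which occurs under $H_0$. A sign test is powerless as soon as
$$
E_{P_1}\phi_n-E_{P_0}\phi_n\to0.\tag{4.6}
$$

We compare this problem with a Gaussian matrix problem. Put
$$
w=(c_1,e_1,\dots,c_n,e_n)^\top,\qquad\lambda=\rho\log^2n .
$$
Let $G$ be a $2n\times2n$ matrix of independent standard normal entries, independent of $w$. Let $Q_0$ be the law of $G$, and let $Q_1$ be the law of $\lambda ww^\top+G$.

One operation will be used repeatedly. Suppose $Z\sim\mathcal N(z,I)$ in a Euclidean space, and $L$ is a linear map with $\|L\|\le1$. Adding independent $\mathcal N(0,I-LL^\top)$ noise to $LZ$ produces a $\mathcal N(Lz,I)$ variable, without knowledge of $z$. We call this *passing $Z$ through $L$*.

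**Lemma 2.** *Suppose that $\rho\max_{1\le t\le n}a_t^2\to0$ in probability. There is a randomized polynomial-time map that sends $Q_i$ to within $o(1)$ of $P_i$ in total variation, for both $i=0$ and $i=1$.*

*Proof. Step 1: the conditional law of the data.* Write $X_t=(x_t,y_t)\in\mathbb R^d\times\mathbb R^{d'}$. Then $x_t=b_tg_t^1+a_tg_{t-1}^3$. Put $\zeta_t=a_tg_t^1-b_tg_{t-1}^3$. Given $\sigma$, the pair $(x_t,\zeta_t)$ is an orthogonal transform of $(g_t^1,g_{t-1}^3)$. So the vectors $x_t,\zeta_t$, $0\le t\le n$, are i.i.d. standard normal and independent of $\sigma$. Since $g_t^1=b_tx_t+a_t\zeta_t$,
$$
y_t=b_tg_t^2+a_t\sqrt{1-3\rho}\,g_{t-1}^4+B(c_tx_{t-1}+e_t\zeta_{t-1}).\tag{4.7}
$$

Let $\Xi$ be the $2n\times d$ matrix with rows $x_0,\zeta_0,\dots,x_{n-1},\zeta_{n-1}$. Define
$$
K=\Xi\Xi^\top/d-I_{2n},\qquad\Pi=I_n\otimes(1,1)^\top,\qquad\mathcal K(Z)=\Pi^\top(K\circ Z)\Pi,
$$
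where $\circ$ is the entrywise product. With $D=\operatorname{diag}(w)\Pi$ we have $D^\top D=\operatorname{diag}(a_t^2)$ and $\mathcal K(ww^\top)=D^\top KD$.

Condition on $(\sigma,x,\zeta)$ and integrate out $B$ in (4.7). The $n\times d'$ matrix with rows $y_t$ then has independent $\mathcal N(0,I_n+\Theta)$ columns, where
$$
\Theta=3\rho\,\mathcal K(ww^\top).
$$
The law $P_0$ has the same description with $\Theta=0$.

With high probability, $\|K\|\le C$ and $\max_{ij}|K_{ij}|\le C(\log n/n)^{1/2}$. Since $\|\Theta\|\le3\rho\|K\|\max_ta_t^2$, we may restrict attention to the event on which
$$
\|2\Theta\|\le e^{-6},\qquad\|\mathcal K(Z)\|_F\le C(\log n/n)^{1/2}\|Z\|_F\ \text{ for all }Z.\tag{4.8}
$$

*Step 2: the map.* Draw the $x_t$ and $\zeta_t$ independently of the input $Z$. Let $J=\lceil\log n\rceil$. Pass $Z$ through the isometry $Z\mapsto J^{-1/2}(Z,\dots,Z)$ to obtain $Z_1,\dots,Z_J$. Given $w$, these matrices are independent with standard normal noise. Their mean is $\lambda J^{-1/2}ww^\top$ under $Q_1$ and zero under $Q_0$.

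Start from $V_0=0\in\mathbb R^{n\times d'}$. For $j=1,\dots,J$, obtain $V_j$ by passing $Z_j$ through
$$
L_j(Z)=6\rho\lambda^{-1}J^{1/2}\,\mathcal K(Z)V_{j-1}.
$$
If $\|L_j\|>1$, stop and return an arbitrary output. Otherwise let $y_1,\dots,y_n$ be the rows of
$$
\tfrac12(V_J+V_{J-1}-V_{J-2}-V_{J-3}),\tag{4.9}
$$
and return the signs of the vectors $(x_t,y_t)$.

*Step 3: its law.* Condition on $(\sigma,x,\zeta)$ and put $\Phi=2\Theta$, with $\Theta=0$ under $Q_0$. Until the map stops, its transitions are those of the chain
$$
V_j=\Phi V_{j-1}+G_j,
$$
where the $G_j$ are independent standard Gaussian matrices. For this chain, (G3) and (4.8) give $\max_j\|V_j\|\le C\sqrt n$ with high probability. On that event,
$$
\|L_j\|\le C\rho\lambda^{-1}(J\log n)^{1/2}\le C/\log n .
$$
So stopping changes the law by $o(1)$.

The matrix $\Phi$ is symmetric. In the stationary version of the chain, each column has lag $h$ covariance $\Phi^{|h|}(I-\Phi^2)^{-1}$. Each column of (4.9) then has covariance exactly
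$$
\big(I+\tfrac12\Phi-\Phi^2-\tfrac12\Phi^3\big)(I-\Phi^2)^{-1}=I+\tfrac12\Phi=I+\Theta .
$$
The stationary chain is the chain started at zero plus $\Phi^j$ times an independent stationary initial state. Starting at zero therefore changes this covariance by at most $C\|\Phi\|^{2J-6}\le Cn^{-12}$ in operator norm.

The $d'$ columns are independent and Gaussian. By Pinsker's inequality, the resulting total variation error is at most $C(nd')^{1/2}n^{-12}$. Comparison with Step 1 proves the lemma. $\Box$

Under the hypotheses of Theorem 3, $E(\rho\max_ta_t^2)^2\le\Delta_2\to0$, so Lemma 2 applies. It remains to show that the total variation distance between $Q_0$ and $Q_1$ tends to zero.

Put $u_1=\lambda nm_1^2$ and $u_2=(\lambda^2nm_4)^{1/2}$. Both tend to zero. By Markov's inequality, the event $\mathcal E=\{\lambda^2\sum_ta_t^4\le u_2\}$ has probability at least $1-u_2$.

Let primes denote an independent copy of the scales, and put $\xi_t=\lambda a_ta_t'$ and $\xi=\sum_t\xi_t$. By the Cauchy–Schwarz inequality, $0\le\lambda w^\top w'\le\xi$, and $\sum_t\xi_t^2\le u_2$ on $\mathcal E\cap\mathcal E'$. Let $\tilde Q_1$ be $Q_1$ with the scales conditioned on $\mathcal E$. The second moment formula for Gaussian location mixtures gives
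$$
1+\chi^2(\tilde Q_1,Q_0)\le P(\mathcal E)^{-2}E\big(e^{\xi^2}1_{\mathcal E\cap\mathcal E'}\big).\tag{4.10}
$$

The $\xi_t$ with even $t$ are independent, as are those with odd $t$. For $s\ge0$, apply the inequality $e^{y-y^2/2}\le1+y$, valid for $y\ge0$, to $y=2s\xi_t$ within each class. Combining the two classes by the Cauchy–Schwarz inequality gives
$$
E\exp\Big(s\xi-s^2\sum_t\xi_t^2\Big)\le e^{su_1},\qquad\text{hence}\qquad
E\big(e^{s\xi}1_{\mathcal E\cap\mathcal E'}\big)\le e^{su_1+s^2u_2}.
$$

For an independent $z\sim\mathcal N(0,1)$ we have $e^{\xi^2}\le E_z\exp(\sqrt2|z|\xi)$. The expectation in (4.10) is thus at most $E\exp(\sqrt2|z|u_1+2z^2u_2)$, which tends to one. So $\tilde Q_1$, and hence $Q_1$, is within $o(1)$ of $Q_0$ in total variation. By Lemma 2, (4.6) holds for every sign test. $\Box$

### 4.4 Proof of Theorem 4

Since $\rho\to0$, Lemma 2 applies. Let $k=\lceil\sqrt n\rceil$ and $N=\lceil k^{1+\delta/2}\rceil$. We construct a polynomial-time map that sends the null and planted graph laws to within $o(1)$ of $Q_0$ and $Q_1$. Composing it with the map of Lemma 2 and a polynomial-time sign test gives an algorithm for the graph problem. Condition (C4) then forces (4.6).

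*Step 1: from the graph to a Gaussian matrix.* Add $3N$ new vertices to each part, and determine all new edges by fair coins. For part $i$, draw $n_i\sim\operatorname{Bin}(4N,1/2)$. With high probability every $n_i\ge N$. Put loops on the $N$ old vertices and on $n_i-N$ new ones. Then permute each part uniformly.

Under the null law, the upper triangle of the adjacency matrix, including the diagonal, is within $o(1)$ of independent fair bits.

Under the planted law, let $v$ be the indicator vector of the clique. Compare with the ideal law in which entries with $v_iv_j=1$ equal one and all others, including the loops, are fair bits. Given the numbers of loops in the parts, the two laws agree. In the ideal law each number is $1+\operatorname{Bin}(4N-1,1/2)$. Its likelihood ratio against $\operatorname{Bin}(4N,1/2)$ is $n_i/(2N)$, which has variance $1/(4N)$. The total $\chi^2$ divergence is $(1+1/(4N))^k-1\to0$.

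Let $f$ be the standard normal density and put $\vartheta=\sqrt2/\log n$. Replace each one by a $\mathcal N(\vartheta,1)$ draw. Replace each zero by a draw from the density proportional to $\{2f(x)-f(x-\vartheta)\}_+$, using rejection sampling. The negative part of $2f(x)-f(x-\vartheta)$ has mass at most
$$
P\{\mathcal N(\vartheta,1)>\vartheta^{-1}\log2\}\le e^{-\log^2n/C}.
$$
So a fair bit becomes standard normal, with an error that is $o(1)$ after summing over all entries.

Finally, pass the result through the contraction that places $2^{-1/2}$ times entry $(i,j)$, $i\le j$, in positions $(i,j)$ and $(j,i)$. Up to $o(1)$, we obtain a $4Nk\times4Nk$ matrix with independent standard normal noise. Its mean is zero in the null case and $vv^\top/\log n$ in the planted case.

*Step 2: letting the clique choose the scales.* We construct a random $2n\times4Nk$ matrix $\Psi$, independent of the graph, with two properties.

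- **(a)** For every $v$ that selects one vertex from each part, $\Psi v$ has the law of $w$, apart from a failure event of probability $o(1)$ that does not depend on $v$.
- **(b)** With high probability, $\|\Psi\|\le C(Nm_1+\log n)$.

Write $\sigma_t=F^{-1}(\omega_t)$ for $-1\le t\le n$, with $\omega_t$ independent and uniform on $(0,1)$. Call $t$ *central* if $\omega_t\in[1/3,2/3]$. Let $\mathcal C$ record the central times and their values $\omega_t$. Given $\mathcal C$, the other $\omega_t$ are independent and uniform on the two outer thirds.

For $1\le i<k$, let $t_i$ be the first $t\ge in/k$ such that $t-1$ and $t$ are both central. Put $t_0=0$ and $t_k=n$. With high probability, $t_i\le in/k+\log^2n$ for all $i$; otherwise declare failure. The intervals $I_i=(t_{i-1},t_i]$ then partition $\{1,\dots,n\}$ and have length at most $2\sqrt n$.

The pair $(c_t,e_t)$ depends only on $\sigma_{t-2},\sigma_{t-1},\sigma_t$. Any scale shared by two intervals is therefore determined by $\mathcal C$. So the restrictions of $w$ to $I_1,\dots,I_k$ are independent given $\mathcal C$.

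Draw $\mathcal C$ once. Then draw $4N$ conditionally independent scale sequences, and form the corresponding vectors $w^{(1)},\dots,w^{(4N)}$. The column of $\Psi$ for vertex $j$ of part $i$ equals $w^{(j)}$ at the times in $I_i$ and is zero elsewhere. The vector $\Psi v$ takes each interval from one of the copies, so conditional independence gives (a).

To prove (b), let $h\ge0$ be a monotone function on $(0,1)$. We claim that
$$
E\{h(\omega_t)\mid\mathcal C\}\le3\int_0^1h .
$$
If $t$ is not central, the conditional density of $\omega_t$ is at most $3/2$. If $t$ is central, then $h\ge h(\omega_t)$ on one of the outer thirds. This proves the claim. Since $a_t$ is monotone in each of $\omega_{t-1}$ and $\omega_t$, two applications give
$$
E(a_t\mid\mathcal C)\le9m_1 .
$$

The entries of $\Psi$ are nonnegative and are bounded by the corresponding $a_t^{(j)}\le1$. Given $\mathcal C$, each row sum is bounded by a sum of $4N$ independent such variables. Each column sum is bounded by $2\sum_{t\in I_i}a_t^{(j)}$, which splits by parity into two sums of independent variables.

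A sum of independent $[0,1]$-valued variables with total mean at most $u$ exceeds $2u+y$ with probability at most $e^{-y}$. Take $y=C\log n$ and use a union bound. With high probability, all row and column sums are at most $C(Nm_1+\log n)$. Since $\|\Psi\|^2$ is at most the largest row sum times the largest column sum, (b) follows.

*Step 3: conclusion.* Consider the linear map
$$
L(Z)=\lambda(\log n)\,\Psi Z\Psi^\top .
$$
By (b) and $N^2\le Cn^{1+\delta/2}$, with high probability
$$
\|L\|=\rho(\log^3n)\|\Psi\|^2\le C\big(n^{\delta/2}\Delta_1\log^3n+\rho\log^5n\big)\to0 .
$$
We may therefore pass the matrix of Step 1 through $L$, returning an arbitrary output if any step fails. In the null case the result is $G$. In the planted case it is $\lambda(\Psi v)(\Psi v)^\top+G$. By (a), these laws are within $o(1)$ of $Q_0$ and $Q_1$, as required. $\Box$
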